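# How Far a Random Semi-Active Schedule of a Random Job Shop Is from Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random instances of the job shop scheduling problem (JSP) with $N\ge2$ jobs, $M\ge2$ machines and bounded i.i.d. durations, scheduled by shuffling the operations and appending each one to its machine. Streeter and Smith (2006) showed that a random schedule is asymptotically near-optimal when one of $N$ and $M$ is fixed. We determine how far this can be strengthened. Writing $\beta=\min(N,M)/\max(N,M)$, we prove that the relative excess over the optimum is $\Theta(\beta^{1/3})$ with high probability, however the instance grows. When both $N$ and $M$ grow, we find the exact constant as $\beta\to0$, and an explicit limit for the makespan at every fixed ratio. Relative to the trivial lower bound, this limit is largest at $N=M$. We also show that at any fixed ratio, moving $o(NM)$ operations cannot lower the limit. Hence, at any fixed ratio and for integer durations, descent with neighborhood radius $o(N)$ ends at a schedule that is asymptotically no better than the random one it started from.

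## 1. Introduction

### 1.1 Motivations

Random schedules are the usual starting points for local search on the JSP. Streeter and Smith (2006) used their quality as evidence for an "easy-hard-easy" pattern in the ratio $N/M$. Their work raises two questions.

#### 1.1.1 The quality of random schedules

Their Theorems 5 and 6 state that a random schedule is within a factor $1+\epsilon$ of optimal when one dimension is fixed and the other tends to infinity. For fixed $M$, the proof bounds the additive gap by $N^{6/7+\epsilon}$. No lower bound is given, and the theorems do not cover instances in which both dimensions grow. For those instances their experiments (Figure 9 (A) of their paper) suggest a limiting curve with a peak near $N/M=1$. We ask for the true size of the gap and for the equation of the curve.

#### 1.1.2 The quality of random local optima

The same figure has a second curve, for the local optima reached by descent from a random schedule. We ask whether the two curves remain distinct on large instances.

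### 1.2 Contributions

Let $K=\max(N,M)$, $k=\min(N,M)\ge 2$ and $\beta=k/K$. Durations $\tau$ are bounded and i.i.d., with mean $\mu$ and variance $\sigma^2>0$, and $g(\theta)=\mathbb E[e^{\theta\tau}]$. Random schedules are built by appending, as defined in §3.2. The following statements hold with high probability as $K\to\infty$.

- **A cube-root law (Theorem 2).** A random schedule exceeds the optimal makespan by $\Theta(K^{2/3}k^{1/3})$. So the exponent $6/7$ can be lowered to $2/3$ and no further, and random schedules are near-optimal if and only if $\beta\to0$. If $k\to\infty$ and $\beta\to0$, the ratio to the optimum is
$$1+(3+o(1))\left(\frac{(1+\sigma^2/\mu^2)^2\,\beta}{16}\right)^{1/3}.$$

- **The limiting curve (Theorem 1).** For fixed $\beta>0$ the makespan is $(v(\beta)+o(1))K$, where
$$v(\beta)=\min\left\{\frac s\theta:\ s,\theta>0,\ \ g(\theta)\left(\frac1{1+s}+\frac\beta{\beta+s}\right)=1\right\}.$$
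The function $v$ is strictly increasing, so the curve peaks exactly at $N=M$.

- **A lower bound for local search (Theorem 3, Corollary 1).** For fixed $\beta>0$ and $\epsilon>0$, getting from a random schedule to makespan below $(v(\beta)-\epsilon)K$ requires moving $\Omega(NM)$ operations. For integer durations, the curves for random schedules and for random local optima therefore have the same limit.

## 2. Related Work

We review three lines of work: on the makespan of large shops, on branching random walks, and on increasing paths in randomly labeled graphs.

### 2.1 Makespan of Large Shops

To our knowledge, the bounds of Streeter and Smith (2006) are the best available for random schedules of random JSP instances. Much more is known about optimal schedules when $M$ is fixed (Sevast'janov, 1994; Bertsimas & Gamarnik, 1999). We need bounds on the optimum at all ratios, and we prove them in Appendix A.

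For a flow shop with a fixed job order, the makespan is a last-passage time on a planar grid (Glynn & Whitt, 1991; Shinzato, Kobayashi, & Kaku, 2016). Random routes replace the grid by a locally tree-like graph. On the empirical side, Watson, Whitley, and Howe (2005) report descents from random schedules that reverse only a few dozen disjunctive edges on large benchmarks, which is consistent with §6.

### 2.2 Branching Random Walks

The formula for $v$ is the speed of a two-type branching random walk, in the sense of Hammersley (1974), Kingman (1975) and Biggins (1976). We borrow their method of exponential moments and embedded supercritical processes. Brunet and Derrida (1997) and Bérard and Gouéré (2010) studied how a large finite population approaches this speed.

These results do not apply directly here. Each operation occurs exactly once, so different parts of a schedule are dependent. Also, as $\beta\to0$ the quantity we want is a vanishing correction to the speed, and all estimates must be uniform on its scale.

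### 2.3 Increasing Paths

The closest argument we know is that of Angel, Ferber, Sudakov, and Tassion (2020). They find the length of the longest increasing trail in a randomly edge-ordered graph by cutting the labels into windows and comparing each window with a tree. We also use windows. Our paths differ from trails in that they may stay on one job or machine for many steps, and this is what produces the cube root.

Theorem 3 uses the principle that obstructing all good paths has probability exponentially small in the volume, as in first-passage percolation (Kesten, 1986).

## 3. The Job Shop Scheduling Problem

### 3.1 Problem Definition

An $N$ by $M$ instance $I$ has one *operation*, with a positive duration, for every pair of a job and a machine. Each job has a *route*, which is the order in which its operations must run. A machine runs one operation at a time, without preemption.

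Schedules are *semi-active*: once the order on each machine is chosen, every operation starts as early as possible. We write $\ell(S)$ for the makespan of a schedule $S$ and $\ell_{min}(I)$ for the optimum. The *disjunctive graph distance* $\|S-S'\|$ counts the pairs of operations on a common machine that $S$ and $S'$ order differently.

### 3.2 Random Schedules and Instances

**Definition (random instance).** The routes are independent uniform permutations of the machines. The durations are independent samples from a fixed distribution $G$ on $(0,\tau_{max}]$ with mean $\mu$ and variance $\sigma^2>0$. We put $\nu^2=\mu^2+\sigma^2$.

**Definition (random schedule).** Arrange $M$ copies of each job in uniformly random order, the $i$th copy standing for the job's $i$th operation. Go through this list and *append* each operation. That is, start it as soon as all earlier-listed operations of its job and of its machine have finished.

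From now on, $I$ is a random instance and $S$ is a random schedule for it.

**Remark.** Appending is the procedure that Streeter and Smith analyze in the proofs of their Lemma 4 and Theorem 6. It is also the standard way to generate semi-active schedules (Mattfeld, 1996). Their Lemma 1, however, implicitly lets an operation fill an earlier idle period. The estimate $\mathbb E[\ell(S)-\ell_{min}(I)]=O(N^2)$, which they derive from that lemma in proving their Theorem 5, fails under appending: for fixed $N$ the gap is $\Theta(M^{2/3})$. The statement of their Theorem 5 remains true, by our Theorem 2.

### 3.3 Lines and Paths

An ordering of all $NM$ job-machine pairs specifies exactly one set of routes and one list, and conversely. We may therefore generate $(I,S)$ by giving each operation an independent *label*, uniform on $[0,K]$, and ordering every job and every machine by label.

**Definition (line, path).** A *line* is the set of operations of one job or of one machine. There are $k$ *long* lines with $K$ operations each and $K$ *short* lines with $k$ operations each. (If $N=M$, call the machines long.) A *path* is a sequence of operations with increasing labels in which consecutive operations share a line. The *weight* of a set of operations is its total duration.

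Each long line meets each short line in one operation. By induction along the list, an operation completes at the largest weight of a path ending at it. So $\ell(S)$ is the largest weight of a path, and its distribution is symmetric in $N$ and $M$. The *trivial lower bound* $LB(I)$ is the largest weight of a line.

### 3.4 Conventions

We consider any sequence of pairs $(N,M)$ with $k\ge2$ and $K\to\infty$. An event holds *whp* if its probability tends to 1. It suffices to verify this along a further subsequence of every subsequence. We may thus assume that $\beta\to\beta_0\in[0,1]$, that $k$ is constant or tends to infinity, and that $N\ge M$ holds always or never. Put
$$b=\beta^{1/3},\qquad D=bK=K^{2/3}k^{1/3}.$$
Then $Db^2=k$ and $D^2/K\ge\max(k,K^{1/3})$, so
$$k\exp(-cD^2/K)\to0\quad\text{for every }c>0. \tag{3.1}$$
By Hoeffding's inequality, whp every long line has weight $\mu K+o(D)$, and $LB(I)=(\mu+o(1))K$.

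Besides the Hoeffding, Efron–Stein and Berry–Esseen inequalities, we use two standard bounds (Massart, 1990; Boucheron, Lugosi, & Massart, 2013).

- *The DKW inequality.* The empirical distribution function of $j$ i.i.d. samples deviates somewhere by more than $x$ from the true one with probability at most $2e^{-2jx^2}$.
- If $W$ is a sum of independent non-negative variables $W_i$, then
$$\mathbb P\big[W\le \mathbb E[W]-x\big]\le\exp\left(-\frac{x^2}{2\sum_i\mathbb E[W_i^2]}\right). \tag{3.2}$$

## 4. Makespan of Random Schedules

The scale $D$ has a simple explanation. The weight of $j$ consecutive operations on a long line fluctuates by about $\sqrt j$. A path can exploit this by crossing, through a short line, to a long line that is about to be heavier. A given operation offers a crossing that skips only $\sqrt j$ operations with probability about $\beta\sqrt j$. Profitable crossings therefore appear once $j^{3/2}\beta\approx1$, that is, once $j\approx b^{-2}$. Each gains about $1/b$, for a total of $bK=D$.

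### 4.1 The Speed Function

For $\theta>0$ and $\beta\in(0,1]$, let $s=s_\beta(\theta)$ be the unique positive solution of
$$g(\theta)\left(\frac1{1+s}+\frac\beta{\beta+s}\right)=1. \tag{4.1}$$
Writing $g=g(\theta)$, this is equivalent to
$$s=(g-1)(1+\beta)+(2g-1)\beta/s. \tag{4.2}$$
Thus $v(\beta)=\inf_\theta s_\beta(\theta)/\theta$. To treat all ratios together, define
$$\psi_\beta(z)=\frac{s_\beta(bz)-\mu bz}{b^2},\qquad \psi_0(z)=\frac{\nu^2z^2}2+\frac1{\mu z},\qquad w(\beta)=\inf_{z>0}\frac{\psi_\beta(z)}z .$$
Then $v(\beta)=\mu+b\,w(\beta)$ for $\beta>0$, and calculus gives $w(0)=3\big(\nu^4/(16\mu)\big)^{1/3}$.

**Lemma 1.**

(a) *The infima are attained, $v$ is strictly increasing, and $\inf_{\beta\in[0,1]}w(\beta)>0$. For $\beta$ bounded away from $0$, the minimizers $\theta$ lie in a compact subset of $(0,\infty)$.*

(b) *For each $z>0$, $\psi_\beta(z)$ is continuous in $\beta\in[0,1]$.*

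*Proof.* Since $g-1\ge\mu\theta+\nu^2\theta^2/2$, equation (4.2) shows that $y=s/\theta$ satisfies
$$y\ge\mu+\frac{\nu^2\theta}2+\frac{\beta}{y\theta^2}.$$
So $y\to\infty$ as $\theta\to0$ or $\theta\to\infty$, and the infimum is attained. By (4.1), $s_\beta(\theta)$ is strictly increasing in $\beta$, and hence so is $v$. At a minimizer,
$$v(1)-\mu\ \ge\ v(\beta)-\mu\ \ge\ \frac{\nu^2\theta}2+\frac\beta{v(1)\theta^2}\ \ge\ 3b\left(\frac{\nu^4}{16v(1)}\right)^{1/3}.$$
This gives the rest of (a).

In (b) only continuity at $0$ needs proof. Put $\theta=bz$. As $s\ge\mu bz$, equation (4.2) gives $s=\mu bz+O(b^2)$. Substituting this back into (4.2) gives $s=\mu bz+b^2\psi_0(z)+O(b^3)$. ∎

### 4.2 Upper Bound

**Lemma 2.** *For each $z>0$ there is a constant $C_z$, depending only on $z$ and $G$, such that whp*
$$\ell(S)\le\mu K+\left(\frac{\psi_\beta(z)}z+C_z\frac{\log k}{\sqrt k}+o(1)\right)D .$$

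*Proof.* Let $\theta=bz$, $s=s_\beta(\theta)$ and $n=\lceil\sqrt k/b\rceil+1$. Cut $[0,K]$ into $n$ equal windows, and let $\ell_i$ be the largest weight of a path inside window $i$. Then $\ell(S)\le\sum_i\ell_i$.

We first decouple the windows by negative association (Joag-Dev & Proschan, 1983). Give each operation an independent duration and position in every window, and make it present in one uniformly chosen window. Fix everything except the presence of one operation. Adding that operation to window $i$ multiplies $e^{\theta\ell_i}$ by some $1+r_i\ge1$. Its expected effect on $\prod_ie^{\theta\ell_i}$ is therefore the factor
$$1+\sum_ir_i/n\ \le\ \prod_i(1+r_i/n).$$
The right side is its effect if it is present in each window independently with probability $1/n$. Making this replacement for every operation in turn gives $\mathbb E[e^{\theta\ell(S)}]\le\mathbb E[e^{\theta\ell'}]^n$. Here $\ell'$ is the largest weight of a path when each operation is kept independently with probability $1/n$.

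Now let each operation ring as a Poisson process of rate $1/K$, with a fresh duration at each ring, until time $t^*=K\log\frac n{n-1}\le\frac K{n-1}$. Give the long lines initial height $0$ and the short lines initial height $-\infty$. A ring of duration $\tau$ sets the heights of both its lines to their maximum plus $\tau$. Each operation rings at least once with probability $1/n$. Considering first rings only, we see that the greatest final height of a long line stochastically dominates $\ell'$.

Let $A_1(t)$ and $A_2(t)$ be the expected sums of $e^{\theta\cdot\text{height}}$ over the long and the short lines. Bounding a maximum by a sum gives
$$A_1'\le g(A_1+\beta A_2)-A_1,\qquad A_2'\le g(A_1+\beta A_2)-\beta A_2 .$$
By (4.1), the combination $\Phi=\frac{A_1}{1+s}+\frac{\beta A_2}{\beta+s}$ satisfies $\Phi'\le s\Phi$. Hence $A_1(t)\le ke^{st}$, and
$$\mathbb E[e^{\theta\ell(S)}]\le k^n\exp\left(\frac{n}{n-1}sK\right).$$
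Since $b\sqrt K\to\infty$, Markov's inequality shows that whp
$$\ell(S)\le\frac s\theta K+\frac s\theta\cdot\frac K{n-1}+\frac{n\log k}{\theta}+\frac{b\sqrt K}\theta .$$
The first term equals $\mu K+D\psi_\beta(z)/z$. The others are $O(D/\sqrt k)$, $O(D\log k/\sqrt k)$ and $o(D)$, respectively. ∎

### 4.3 Lower Bound

We construct heavy paths by running a branching process on the lines. Throughout this subsection $\beta\to\beta_0$, $w=w(\beta_0)$ and $0<\epsilon<\min(1,w)$.

**Definition (family).** Given $\eta\in(0,\frac12)$ and $R,L\ge1$, put $p=1-\eta b$, $q=1-\eta$ and $T=R/b^2$. A *family* starts with one long particle at position $0$ and evolves for time $T$. Particles act independently, and each jump adds an independent sample of $G$ to the particle's position.

1. A long particle jumps and then bears a short particle at rate $q$. It jumps without a birth at rate $p-q$.
2. A short particle jumps and then bears a long particle at rate $q\beta$. It dies at rate $\eta b$.

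A child starts at its parent's new position. The whole family is *discarded* as soon as it has had more than $L$ long particles or more than $L/b^2$ short particles. A long particle present at time $T$ is *good* if its position is at least
$$x^*=\mu T+(w-\epsilon)R/b .$$

Deaths keep the number of long particles bounded as $\beta\to0$. The next lemma shows that they cost little speed.

**Lemma 3.** *There are $\eta$, $R$ and $L$, depending only on $G$, $\beta_0$ and $\epsilon$, such that for large $K$ the expected number of good particles in a family is at least $2$.*

*Proof.* At first we ignore discarding. Let $A_1(t)$ and $A_2(t)$ be the expected sums of $e^{\theta x}$ over the positions $x$ of the long and the short particles. They solve a linear system with matrix
$$\begin{pmatrix}a_{11}&a_{12}\\a_{21}&a_{22}\end{pmatrix}=\begin{pmatrix}p(g-1)&q\beta g\\ qg&q\beta(g-1)-\eta b\end{pmatrix}.$$
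Let $\lambda>\lambda'$ be its eigenvalues. Since $a_{11}\ge a_{22}$, we have $\lambda\ge a_{11}\ge(\lambda+\lambda')/2$. Together with $A_1(0)=1$ and $A_1'(0)=a_{11}$, this gives
$$\tfrac12e^{\lambda T}\le A_1(T)\le e^{\lambda T}. \tag{4.3}$$

Put $\theta=bz$, $\tilde\psi(z)=(\lambda-\mu bz)/b^2$ and $\psi=\psi_{\beta_0}$. We claim that $\tilde\psi(z)\to\psi(z)$ when first $K\to\infty$ and then $\eta\to0$. If $\beta_0>0$ this follows from continuity, because at $\eta=0$ the characteristic equation is (4.2). If $\beta_0=0$, we use
$$\lambda-a_{11}=\frac{a_{12}a_{21}}{\lambda-a_{22}},\qquad a_{11}-a_{22}=b(\mu z+\eta)+O(b^2).$$
These give $\lambda-a_{11}=O(b^2)$, and then
$$\tilde\psi(z)\to\frac{\nu^2z^2}2-\eta\mu z+\frac{q^2}{\mu z+\eta}\qquad(K\to\infty).$$
The claim follows.

Let $z_3$ be the least minimizer of $\psi(z)/z$. The function $\psi$ is smooth and $\psi'(z_3)=w$. So we can choose $0<z_1<z_2<z_3$ such that the slope of $\psi$ between $z_1$ and $z_2$ exceeds $w-\epsilon$. Since $\psi(z_3)/z_3<\psi(z_2)/z_2$, the slope between $z_2$ and $z_3$ is less than $\psi(z_2)/z_2$. Choose $a$ strictly between these last two numbers. By the claim, there are $\gamma,\eta>0$ such that for large $K$ each of
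$$\tilde\psi(z_1)+(z_2-z_1)(w-\epsilon),\qquad\tilde\psi(z_3)-(z_3-z_2)a,\qquad z_2a$$
is at most $\tilde\psi(z_2)-\gamma$.

For every real $y$,
$$e^{z_2y}\le e^{z_1y+(z_2-z_1)(w-\epsilon)R}+e^{z_3y-(z_3-z_2)aR}+e^{z_2aR}\,\mathbf 1[y\ge(w-\epsilon)R].$$
Sum this over the long particles at time $T$, with $y=b(x-\mu T)$, and take expectations using (4.3). If $Z$ counts the good particles, we obtain $\frac12\le e^{-\gamma R}(2+\mathbb E[Z])$. Fix $R\ge1$ with $e^{\gamma R}\ge12$, so that $\mathbb E[Z]\ge4$.

It remains to account for discarding. Let $X$ and $Y$ count the long and short particles that have appeared by time $T$. The number $\xi$ of children of a short particle over its lifetime is geometric with mean $qb^2/\eta$, so $\mathbb E[\xi^2]\le3b^2/\eta^2$.

Letting all these children appear at once can only increase $X$. So $X$ is dominated by the value at time $T$ of a process $X_t$ in which each particle, at rate $1$, adds $\xi$ new particles. For that process,
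$$\frac{d}{dt}\mathbb E[X_t^2]=\mathbb E\big[X_t(2X_t\xi+\xi^2)\big]\le\frac{5b^2}{\eta^2}\,\mathbb E[X_t^2].$$
Thus $\mathbb E[X^2]\le e^{5R/\eta^2}$, and also $\mathbb E[Y]\le T\,\mathbb E[X]$. The family is discarded with probability at most $(1+R)\mathbb E[X]/L$. Since $Z\le X$, the Cauchy–Schwarz inequality shows that for a large constant $L$, discarding lowers $\mathbb E[Z]$ by at most $2$. ∎

Fix these constants, and put
$$\zeta=\epsilon\eta/5,\qquad m=\lfloor\zeta k/L\rfloor,\qquad n=\lfloor(1-\epsilon)K/T\rfloor .$$
Note that $n\to\infty$. The *windows* are now the intervals $((i-1)T,iT]$ for $1\le i\le n$. We think of labels as times, and call an operation *pending* at time $t$ if its label exceeds $t$.

**Definition (regular labels).** The labels are *regular* if the following hold.

- (R1) At every time $t$, each long line has at least $K-t-\zeta D$ pending operations.
- (R2) All but at most $\zeta K$ short lines have, at every time $t$, at least $\beta(K-t)-\zeta k$ pending operations.
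- (R3) No short line has more than $\zeta k$ labels in one window.

The next lemma allows a set $B$ of operations to be forbidden, which we will need in §6. For a line $l$, let $H_l(t)$ be the largest weight of a path that avoids $B$, has all labels at most $t$, and ends on $l$. We set $H_l(t)=0$ if there is no such path.

**Lemma 4.** *If $k$ exceeds a constant depending only on $\zeta$, the labels are regular whp. Moreover, let $K$ be large, let $m\ge1$, and let $B$ be a deterministic set of at most $\zeta^2kD$ job-machine pairs. Using extra randomness, some windows can be marked as failed so that the following hold.*

(a) *For every $f>0$, the probability that at least $f$ windows fail is at most $2^n\exp(-2fm/L^2)$.*

(b) *If the labels are regular, then some long line $l$ has $H_l(nT)\ge\sum_{i=1}^n x_i$. Here $x_i=x^*$ if window $i$ does not fail. If it fails, $x_i$ is the minimum, over long lines, of the weight of the line's operations that lie in window $i$ and outside $B$.*

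*Proof.* Condition (R1) holds whp by the DKW inequality and (3.1). The short lines violate the bound in (R2) independently, each with probability at most $2e^{-2\zeta^2k}\le\zeta/2$, so (R2) holds whp. Since $T/K\le RK^{-1/3}$, condition (R3) fails with probability at most $K^22^k(T/K)^{\zeta k}$. For large $K$ this is at most $K^{2-\zeta k/6}$, which tends to $0$.

*Placing the particles.* Call a long line *damaged* if it has more than $\zeta D$ operations in $B$, and a short line damaged if it has more than $\zeta k$. At most $\zeta k$ long lines and $\zeta K$ short lines are damaged.

Reveal each operation's label and duration when time reaches the label. Given the past, each pending operation *arrives* at rate $1/(K-t)$, with a fresh duration.

In each window we run $m$ families at once. Long particles occupy distinct long lines, and short particles occupy distinct short lines. In the first window the families start on any $m$ undamaged long lines. Because of discarding, at most $mL\le\zeta k$ long lines and $mL/b^2\le\zeta K$ short lines are occupied at any time.

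A line is *free* if it is neither damaged nor occupied. For a short line we also require that it had at least $\beta(K-t_0)-\zeta k$ pending operations at the start $t_0$ of the current window. Particles will be born only on free lines. An operation on an occupied line is *available* if it is pending and outside $B$. It is *open* if, in addition, its other line is free.

Suppose the labels are regular. Since $K-t\ge\epsilon K$, we have three bounds.

1. An occupied long line has at least $K-t-2\zeta D\ge p(K-t)$ available operations.
2. It has at least $K-t-5\zeta K\ge q(K-t)$ open operations. The further losses come from short lines that are damaged, occupied, or exceptional in (R2).
3. An occupied short line has at least $\beta(K-t)-5\zeta k\ge q\beta(K-t)$ open operations. The five losses come from its deficit at $t_0$, arrivals since $t_0$, the set $B$, damaged long lines, and occupied long lines.

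*Moving the particles.* While the lower bounds $p(K-t)$, $q(K-t)$ and $q\beta(K-t)$ hold, we obtain the rates of a family by thinning the arrivals. Let $r_1$ and $r_2$ be the current arrival rates of available and of open operations on a particle's line.

- For a long particle, an open arrival triggers a jump with a birth with probability $q/r_2$. Any available arrival that does not do so triggers a jump without a birth with probability $(p-q)/(r_1-q)$, read as $0$ if $p=q$.
- For a short particle, an open arrival triggers a jump with a birth with probability $q\beta/r_2$.

The jump is the duration of the operation, and the child occupies the operation's other line. Deaths use independent clocks. An operation with both lines occupied is not open, so no arrival moves two particles.

If one of the three lower bounds ever fails, we detach the particles from the lines and drive this and all later windows by independent randomness. In every case, the particles of a window are distributed as $m$ independent families, given the past.

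*Marking the windows.* A window fails if it ends with fewer than $m$ good particles. In that case the next window starts from the same $m$ lines as this one. Otherwise it starts from the lines of $m$ good particles. The old particles are then removed.

The number of good particles in a family lies in $[0,L]$ and has mean at least $2$. By Hoeffding's inequality, each window fails with conditional probability at most $\exp(-2m/L^2)$. A union bound over sets of windows gives (a).

For (b), note that with regular labels the particles are never detached. Suppose the starting lines of window $i$ have $H_l\ge h$ when it begins. Every jump extends a path by the operation that caused it. So a particle at position $x$ on line $l$ at time $t$ certifies that $H_l(t)\ge h+x$. If the window fails, we instead extend each path along its starting line. Either way, the starting lines of the next window have $H_l(iT)\ge h+x_i$. ∎

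**Lemma 5.** *Let $\beta\to\beta_0$ and $\epsilon>0$. There is a constant $k_0=k_0(G,\beta_0,\epsilon)$ such that if $k\ge k_0$, then whp $\ell(S)\ge\mu K+(w(\beta_0)-\epsilon)D$.*

*Proof.* Apply Lemma 4 with $B=\emptyset$ and $f=n/\sqrt k$. For large $k_0$, whp the labels are regular and fewer than $f$ windows fail.

Consider any choice of at most $f$ windows and of one long line for each. Let $W$ be the total weight of the chosen lines in their windows. It is a sum of independent non-negative terms, one per operation. Its mean is $\mu T$ per window, and the second moments of the terms add up to at most $\nu^2fT$. Since $D^2\ge b^2n^2T^2\ge n^2T$, inequality (3.2) gives
$$\mathbb P\big[W\le\mathbb E[W]-\epsilon D\big]\le\exp\left(-\frac{\epsilon^2n\sqrt k}{2\nu^2}\right).$$
There are at most $(k+1)^n$ choices. So for large $k_0$, whp the failed windows contribute at least $\mu T$ each, less $\epsilon D$ in total.

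By Hoeffding's inequality and (3.1), whp every long line has weight at least $\mu(K-nT)-\epsilon D$ after time $nT$. We extend the path from Lemma 4(b) along its long line and obtain
$$\ell(S)\ge\mu K-2\epsilon D+(1-k^{-1/2})(w-\epsilon)\,nR/b .$$
Finally, $nR/b=nTb=(1-\epsilon-o(1))D$. Running the argument with a smaller $\epsilon$ proves the lemma. ∎

For small $k$ we use a separate bound, which needs only two long lines. It is proved in Appendix A.

**Lemma 6.** *There is a constant $c_2>0$, depending only on $G$, such that whp $\ell(S)\ge\mu K+c_2K^{2/3}$.*

### 4.4 The Limiting Curve

**Theorem 1.** *Let $k\to\infty$ and $\beta\to\beta_0\in[0,1]$. Then $(\ell(S)-\mu K)/D\to w(\beta_0)$ in probability. If $\beta_0>0$, then in probability*
$$\frac{\ell(S)}K\to v(\beta_0)\qquad\text{and}\qquad\frac{\ell(S)}{LB(I)}\to\frac{v(\beta_0)}\mu ,$$
*and these two limits are strictly increasing in $\beta_0$.*

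*Proof.* Lemma 5 gives the lower bound. For the upper bound, apply Lemma 2 with $z$ minimizing $\psi_{\beta_0}(z)/z$, and use Lemma 1(b). The remaining claims follow from $v=\mu+bw$, from $LB(I)=(\mu+o(1))K$, and from Lemma 1(a). ∎

For square instances the formula reduces to
$$v(1)=\min_{\theta>0}\frac{2g(\theta)-1}\theta .$$
Since $g(\theta)\ge e^{\mu\theta}$, every $G$ has $v(1)/\mu\ge4.311\ldots$, the constant that governs the height of a random binary search tree (Devroye, 1986).

Streeter and Smith's experiments use durations uniform on $\{1,\dots,100\}$. For that distribution $v/\mu$ is about $4.77$ at $N/M=1$. It is about $3.47$ at ratios $2$ and $\frac12$, and about $2.49$ at ratios $5$ and $\frac15$.

## 5. Comparison with Optimal Schedules

To turn §4 into a statement about optimality, we must show that an optimal schedule avoids a constant share of the excess. The next two lemmas do so for extreme and for moderate ratios. Their proofs, which analyze explicit priority rules, are in Appendix A.

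**Lemma 7.** *For every $\epsilon>0$ there is a $\beta^*>0$ such that if $\beta\le\beta^*$, then whp $\ell_{min}(I)\le\mu K+\epsilon D$.*

**Lemma 8.** *For every $\beta^*>0$ there is a $c_3>0$ such that if $\beta\to\beta_0\ge\beta^*$, then whp $\ell_{min}(I)\le(v(\beta_0)-c_3)K$.*

**Theorem 2.** *There are constants $0<c<C$, depending only on $G$, such that for any sequence with $k\ge2$ and $K\to\infty$, whp*
$$cD\le\ell(S)-\ell_{min}(I)\le CD\qquad\text{and}\qquad c\beta^{1/3}\le\frac{\ell(S)}{\ell_{min}(I)}-1\le C\beta^{1/3}.$$
*If also $k\to\infty$ and $\beta\to0$, then in probability*
$$\beta^{-1/3}\left(\frac{\ell(S)}{\ell_{min}(I)}-1\right)\to3\left(\frac{(1+\sigma^2/\mu^2)^2}{16}\right)^{1/3}.$$

*Proof.* By Lemma 1(b), $\psi_\beta(1)$ is bounded, so Lemma 2 gives $\ell(S)\le\mu K+O(D)$ whp. Also $\ell_{min}(I)\ge LB(I)\ge\mu K-o(D)$ whp. This proves the upper bound on the difference. It also shows that $\ell_{min}(I)=\Theta(K)$, so the bounds on the ratio follow from those on the difference.

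For the lower bound, let $c_0=\inf_\beta w(\beta)>0$ and $k_0=k_0(G,0,c_0/2)$. If $k\to\infty$, or if $k$ is a constant at least $k_0$, apply Lemma 5. If $k$ is a smaller constant, apply Lemma 6. In all cases, whp
$$\ell(S)\ge\mu K+c_1D,\qquad c_1=\min\big(c_0/2,\ c_2k_0^{-1/3}\big).$$
Take $\beta^*$ from Lemma 7 with $\epsilon=c_1/2$. If $\beta_0<\beta^*$, the difference is whp at least $c_1D/2$. If $\beta_0\ge\beta^*$, Theorem 1 and Lemma 8 show that it is whp at least $c_3K/2\ge c_3D/2$.

Finally, let $k\to\infty$ and $\beta\to0$. Lemma 7 gives $\ell_{min}(I)=\mu K+o(D)$, so by Theorem 1 the limit is $w(0)/\mu$. ∎

## 6. Quality of Random Local Optima

A random schedule has a heavy path, but local search might hope to break that path with a few well-chosen moves. At a fixed ratio this does not help. The failure probability in Lemma 4 is exponentially small in $NM$, so we can take a union bound over all small sets of operations that a search might move.

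**Definition ($j$-modification).** A schedule $S'$ is a *$j$-modification* of $S$ if there is a set $B$ of at most $j$ operations such that, on every machine, $S$ and $S'$ run the operations outside $B$ in the same order.

Reinserting one operation anywhere on its machine is a $1$-modification. If $\|S-S'\|\le r$, then $S'$ is an $r$-modification of $S$, since $B$ can take one operation from each reversed pair. The parameters of successive modifications add.

**Theorem 3.** *Let $\beta\to\beta_0>0$. For every $\epsilon>0$ there is a $\delta>0$ such that whp every $\delta NM$-modification $S'$ of $S$ has $\ell(S')\ge(v(\beta_0)-\epsilon)K$.*

*Proof.* We use the notation of §4.3. Since $\beta_0>0$, we have $n=\Theta(K)$ and $m=\Theta(k)$. Take $\delta<\zeta^2\beta_0^{1/3}$, so that for large $K$ Lemma 4 applies to every $B$ with $|B|\le\delta NM$.

Let $E_B$ be the event that the labels are regular but every path avoiding $B$ has weight less than $(1-\epsilon)nx^*$. By Lemma 4(b), $E_B$ forces at least $\epsilon n$ failed windows. Hence
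$$\mathbb P[E_B]\le2^n\exp(-2\epsilon nm/L^2)\le e^{-c'NM},$$
where $c'>0$ depends on neither $B$ nor $\delta$. There are at most $(e/\delta)^{\delta NM}$ sets $B$. So for small $\delta$, whp the labels are regular and no $E_B$ occurs.

Now let $S'$ agree with $S$ outside such a set $B$. Consecutive operations of a path that avoids $B$ share a job or a machine, and $S'$ runs them in the same order as $S$. Therefore
$$\ell(S')\ge(1-\epsilon)nx^*\ge\big((1-\epsilon)^2(v(\beta_0)-\epsilon)-o(1)\big)K .$$
Running the argument with a smaller $\epsilon$ proves the theorem. ∎

The order $NM$ is best possible. Every schedule is an $NM$-modification of $S$, and by Lemma 8 an optimal one is shorter by a constant factor.

**Corollary 1.** *Suppose that the durations are integers, $\beta\to\beta_0>0$, and $r=o(k)$. Then whp every schedule reachable from $S$ by strictly improving moves of distance at most $r$ has makespan $(v(\beta_0)+o(1))K$.*

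*Proof.* By Theorem 1, whp $\ell(S)=(v(\beta_0)+o(1))K$. Makespans are integers, so a descent makes $O(K)$ moves. Its result is an $O(rK)$-modification of $S$, and $rK=o(NM)$. Now apply Theorem 3. ∎

The case $r=1$ covers the random local optima in Streeter and Smith's experiments. Their advantage over random schedules, as a fraction of the makespan, is thus a finite-size effect.

## 7. Limitations and Extensions

Our lower bounds concern schedules built by appending. A generator that fills earlier idle periods has a different distribution, and we make no lower-bound claim about it.

When $k$ is fixed, we determine the order of the gap but not its constant. At a fixed ratio we determine the limit of $\ell(S)/K$ but not that of $\ell_{min}(I)/K$. The location of the peak in Theorem 1 therefore refers to the trivial lower bound, as it does in the original experiments.

We have not estimated the rate of convergence in Theorem 1. The analogy with Brunet and Derrida (1997) suggests a relative error of order $1/\log^2k$. If that is right, instances of benchmark size will lie well below the limiting curve.

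## 8. Conclusions

Table 1 collects the results for a random schedule built by appending, with $D=K^{2/3}k^{1/3}$ and $w(0)=3(\nu^4/(16\mu))^{1/3}$.

**Table 1.** Behavior whp as $K\to\infty$.

| | Fixed $k\ge2$ | $k\to\infty$, $\beta\to0$ | $\beta\to\beta_0>0$ |
|---|---|---|---|
| $\ell(S)$ | $\mu K+\Theta(D)$ | $\mu K+(w(0)+o(1))D$ | $(v(\beta_0)+o(1))K$ |
| $\ell(S)-\ell_{min}(I)$ | $\Theta(D)$ | $(w(0)+o(1))D$ | $\Theta(K)$ |

Random schedules do become near-optimal at both ends of the range of $N/M$, even when both dimensions grow. They do so slowly: in that regime, halving the relative gap takes an eightfold change in the ratio. At a fixed ratio, a search that starts from a random schedule must move a constant fraction of all operations before it gains a constant factor.

## Appendix A: Additional Proofs

**Proof of Lemma 6.** Keep only two long lines, and let $h=K^{1/3}$. Let $U_j$ and $V_j$ be the labels at which short line $j$ meets the first and the second of them. Call $j$ a *link* if $|U_j-V_j|\le h$. This has probability at most $2/h^2$. Set the durations on all links to zero, which only lowers path weights. The weight $W$ of the first line then has mean at least $\mu K-2\mu h$.

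Take $\lfloor h\rfloor$ disjoint windows of length $h^2$. A *detour* is a pair of links $j,j'$ with $U_j<V_j<V_{j'}<U_{j'}$, all in one window. Its *profit* is the weight of the second line in $I_2=(V_j,V_{j'})$ minus the weight of the first line in $I_1=(U_j,U_{j'})$. Let $\Gamma_i$ be the best profit in window $i$, truncated to $[0,h]$, with $\Gamma_i=0$ if there is no detour. Following the first line and taking the best profitable detour in each window gives
$$\ell(S)\ge F:=W+\sum_i\Gamma_i .$$

Fix a window. A short line is a link with $U_j<V_j$ inside its first third with probability $(1+o(1))/(3K)$. The same holds for a link with $V_j<U_j$ inside its last third. So with probability bounded away from zero, both kinds occur and there are at most $K/2$ links in all.

Condition on the set of links and their labels, and on this event pick a detour formed by two such links. Then $I_2\subset I_1$, $|I_1\setminus I_2|\le2h$, and $h^2/3\le|I_2|\le|I_1|\le h^2$. The profit is a sum of $\Theta(K)$ bounded i.i.d. terms, one per non-link.

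For a non-link, $U_j$ and $V_j$ have the same law, with density $(1+o(1))/K$. Both lie in the window with probability $O(h^4/K^2)=o(h^2/K)$. So each term has mean $O(h/K)$ in absolute value and variance $\Theta(h^2/K)$. By the Berry–Esseen theorem, the profit exceeds $h$ with probability bounded away from zero. Hence $\mathbb E[\Gamma_i]=\Omega(h)$ and $\mathbb E[F]=\mu K+\Omega(h^2)$.

Resampling one short line affects at most four windows. It changes $F$ by $O(1)$ if the line is a non-link both before and after, and by $O(h)$ otherwise. The Efron–Stein inequality gives $\mathrm{Var}(F)=O(K)=o(h^4)$, and Chebyshev's inequality completes the proof. ∎

The next lemma analyzes the order used by Streeter and Smith's priority rule $\pi_\infty$.

**Lemma 9.** *Let $n\ge2$ be an integer, and let $\theta,u>0$ satisfy*
$$g(\theta)\left(\frac1{1+u}+\Big(1+\frac uM\Big)^{-N}\right)\le1. \tag{A.1}$$
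*Then with probability at least $1-1/M$,*
$$\ell_{min}(I)\le\frac{2n\log M}\theta+\frac u\theta\cdot\frac n{n-1}(N+n).$$

*Proof.* List the first operations of jobs $1,\dots,N$, then their second operations, and so on. Cut the list into $n$ consecutive blocks of length at most $\lceil NM/n\rceil$. Schedule each block on its own from time $0$ by appending, and let $\ell_j$ be the makespan of block $j$. Then $\ell_{min}(I)\le\sum_j\ell_j$.

Fix a block. An operation is preceded in the block by at most $M/n$ operations of its job. Given the earlier operations of the block, its machine is therefore uniform on at least $M'=M(1-1/n)$ machines.

Let $a_i$ be the expected sum, over machines, of $e^{\theta\cdot\text{finishing time}}$ after $i$ operations, so that $a_0=M$. Let $c_i$ be the expectation of $e^{\theta\cdot\text{completion time}}$ for the $i$th operation, with $c_i=0$ for $i\le0$. A job-predecessor lies $N$ places back in the list. Bounding a maximum by a sum gives
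$$c_i\le g\Big(\frac{a_{i-1}}{M'}+c_{i-N}\Big),\qquad a_i\le a_{i-1}+(g-1)\frac{a_{i-1}}{M'}+g\,c_{i-N}.$$
Put $\rho=1+u/M'$. By (A.1), $g\big(1+(1+u)\rho^{-N}\big)\le1+u$. Induction now gives
$$a_i\le M\rho^i,\qquad c_i\le(1+u)\frac M{M'}\rho^{i-1}.$$
So $\mathbb E[e^{\theta\ell_j}]\le M\exp(u\lceil NM/n\rceil/M')$. By convexity the same bound holds for $\mathbb E[\exp(\frac\theta n\sum_j\ell_j)]$, and Markov's inequality gives the lemma. ∎

**Proof of Lemma 7.** It suffices to prove the bound $\mu K+O(\epsilon D)$ for $\epsilon\le1$, with an implied constant depending only on $G$.

*Case 1: $N\ge M$ and $M$ is constant.* Corollary 2 of Streeter and Smith (2006) states that for fixed $M$, whp $\ell_{min}(I)$ equals the largest machine workload. That workload is $\mu K+o(D)$ whp.

*Case 2: $N\ge M$ and $M\to\infty$.* Apply Lemma 9 with
$$\theta=\epsilon b,\qquad u=g(\theta)-1+\theta^2,\qquad n=\lceil\sqrt k/b\rceil+1 .$$
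Condition (A.1) becomes $g(\theta)(1+u/M)^{-N}\le\theta^2/(1+u)$. It holds for small $\beta^*$, because then
$$(1+u/M)^{-N}\le e^{-u/(2\beta)}\le e^{-\mu\epsilon/(2b^2)}.$$
Also $u/\theta=\mu+O(\epsilon b)$, and each of $(n\log M)/\theta$, $N/(n-1)$ and $n$ is $o(D)$. The bound follows.

*Case 3: $N<M$.* Put $\kappa=b/\epsilon$, $\theta=1/\tau_{max}$ and $\lambda=8e\beta/(\theta\kappa^2)=O(\epsilon^2b)$. Choose $\beta^*$ so small that $\kappa\le\tau_{max}$, $\lambda\kappa\le1$ and $\mathbb P[\tau<\kappa]\le\epsilon^2$. Raise every duration below $\kappa$ to $\kappa$. This cannot lower the optimum, and it adds at most $\epsilon b$ to the mean duration.

Split each job after its first $\lfloor M/2\rfloor$ operations, and schedule the two halves of the instance one after the other. Let $P_1$ and $P_2$ be the largest job lengths in the two halves. By Hoeffding's inequality and (3.1), whp $P_1+P_2\le\mu K+2\epsilon D$.

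Fix a half and condition on the durations, indexed by job and position in the job. Let $h(o)$ be the total duration of the operations preceding $o$ in its job, within this half. Append the operations in order of $h$, and write the start time of $o$ as $h(o)+d(o)$.

Let $o^-$ be the job-predecessor of $o$ in this half, with $d(o^-)=0$ if there is none. Then either $d(o)=d(o^-)$, or some earlier operation $o'$ on the same machine has
$$d(o)\le d(o')+\tau_{max}-\big(h(o)-h(o')\big).$$
Given the machines of the earlier operations of this half, the machine of $o$ is uniform on at least $M/2$ choices. So $f(o)=\mathbb E[e^{\theta d(o)}]$ satisfies
$$f(o)\le f(o^-)+\frac{2e}M\sum_{o'\text{ earlier}}f(o')\,e^{-\theta(h(o)-h(o'))}.$$

We claim that $f(o)\le e^{\lambda(h(o)+\kappa)}$. Within one job, the values of $h$ differ by at least $\kappa$. So the factors $e^{-\theta(h(o)-h(o'))}$ sum to at most $N/(1-e^{-\theta\kappa})\le2N/(\theta\kappa)$. By induction,
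$$f(o)\le e^{\lambda(h(o)+\kappa)}\left(e^{-\lambda\kappa}+\frac{4e\beta}{\theta\kappa}\right).$$
The bracket equals $e^{-\lambda\kappa}+\lambda\kappa/2$, which is at most $1$. This proves the claim.

Apply Markov's inequality to the last operation of each job in half $j$. With probability at least $1-1/M$, all of them have $\theta d(o)\le\lambda P_j+\log(NM)$. Hence whp
$$\ell_{min}(I)\le(1+\lambda\tau_{max})(P_1+P_2)+2\tau_{max}\log(NM)\le\mu K+O(\epsilon D).$$
This completes the last case. ∎

**Proof of Lemma 8.** We may assume $N/M\to\alpha\in\{\beta_0,1/\beta_0\}$. Let $\theta$ attain $v(\beta_0)$, and put $u_0=s_{\beta_0}(\theta)\lim K/N$. Then (4.1) reads
$$g(\theta)\left(\frac1{1+u_0}+\frac1{1+\alpha u_0}\right)=1 .$$
By Lemma 1(a), the triple $(\theta,u_0,\alpha)$ lies in a compact subset of $(0,\infty)^3$ that depends only on $G$ and $\beta^*$. On that set, $\frac1{1+\alpha u_0}-e^{-\alpha u_0}$ is bounded away from zero. So there is a $c'\in(0,1)$, depending only on $G$ and $\beta^*$, such that $u=(1-c')u_0$ satisfies
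$$g(\theta)\left(\frac1{1+u}+e^{-\alpha u}\right)<1 .$$
Since $(1+u/M)^{-N}\to e^{-\alpha u}$, condition (A.1) holds for large $K$. Lemma 9 with $n=\lceil\sqrt K\rceil$ gives, whp,
$$\ell_{min}(I)\le uN/\theta+o(K)=(1-c')v(\beta_0)K+o(K).$$
As $v(\beta_0)\ge\mu$, we may take $c_3=c'\mu/2$. ∎
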